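\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\lp}{L^{\infty-}}

\begin{document}

\title{A Short Proof of Pathwise Improvement\\ for Monotone Convex Dynamic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the improvement theorems of Bender, G\"artner and Schweizer for sub- and supersolutions of discretized backward stochastic differential equations. The assumptions are the original ones: finitely many time steps, data with moments of all orders, and a convex generator of polynomial growth which satisfies a monotonicity condition. One three-point convexity inequality shows that the dynamic program and both of its pathwise versions preserve order. Each theorem then follows in a few lines, without positivity of linearized weights, measurable selection or strong duality.
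\\[0.2cm] \emph{Keywords:} Backward stochastic differential equations, comparison principle, policy improvement, martingale duality
\\[0.2cm] \emph{AMS subject classifications:} 65C30, 49L20, 93E20
\end{abstract}

\section{Introduction}

Bounds on the value of an optimal stopping problem can be used to produce better bounds. Kolodko and Schoenmakers \cite{KS} showed this for lower bounds, and Chen and Glasserman \cite{CG} for upper bounds. Bender, G\"artner and Schweizer \cite{BGS16} extended both results to monotone convex dynamic programs, which cover time discretizations of backward stochastic differential equations. Their main result consists of two parallel statements, Theorems 3.1 and 4.1 in \cite{BGS16}. If a sub- or supersolution is fed into the pathwise recursions of \cite{BSZ}, then the conditional expectation of the output lies between the true solution and the result of one dynamic programming step. If, in addition, the input is exact after time $j$, then the output is exact at time $j$.

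The purpose of this note is to prove both statements, under the same assumptions, from first principles. The proofs in \cite{BGS16} depend on Theorem 4.3 of the companion paper \cite{BGS18}, which relates monotonicity, the comparison principle and the positivity of certain linearized weights. That theorem is applied for two different filtrations to obtain comparison, again to obtain positivity, and once more to a shifted generator by way of its convex conjugate. Exactness is deduced separately, from the pathwise optimality of the optimal control and the Doob martingale in the duality theory of \cite{BSZ}.

We replace all applications of that theorem by the elementary estimate \eqref{threepoint} and Jensen's inequality. The estimate uses only that a function is convex and lies below the generator. It therefore treats the generator and its linearizations together, and leads to a single comparison principle for all three recursions. Each improvement theorem amounts to applying this principle twice. Exactness at time $j$ then comes for free, because the two resulting bounds coincide. For this, the input need only be exact at time $j+1$.

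The ingredients have a history. Estimate \eqref{threepoint} is a direct proof, in the case we need, of the classical fact that the directions of recession of a closed convex function do not depend on the base point \cite[Section 8]{R}. Iterating an order preserving operator is a standard method in dynamic programming \cite{D,B}. The identities \eqref{anyM} and \eqref{doobM}, and the pathwise bounds which we derive from the latter, are already present in the proofs of \cite{BGS16}, building on \cite{BSZ}. Obtaining a pathwise equality from a one-sided bound and a conditional mean is familiar from dual optimal stopping, cf.\ \cite{SZH}. A related dual iteration for controlled Markov processes is studied in operator notation in \cite{CMLY}. Our contribution is the shorter route to the theorems. All comparisons and theorem numbers refer to the May 2016 version of \cite{BGS16} and to its citations of \cite{BGS18}. We have not consulted the full texts of \cite{BGS18}, of the journal version \cite{BGS17} or of the thesis \cite{G}.

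Section \ref{sec:setup} states the assumptions and proves the comparison principle. Subsolutions are treated in Section \ref{sec:sub} and supersolutions in Section \ref{sec:super}.

\section{Setup}\label{sec:setup}

Let $(\Omega,\F,(\F_j)_{j=0,\ldots,J},P)$ be a complete filtered probability space and write $E_j[\cdot]=E[\,\cdot\,|\F_j]$. Let $\lp(\R^m)$ be the space of $\R^m$-valued random variables with finite moments of all orders. Relations between random variables are meant $P$-a.s., and relations between processes are meant at every time. The dynamic program is
\begin{equation}\label{dp}
 Y_J=\xi,\qquad Y_j=F_j(E_j[\beta_{j+1}Y_{j+1}]),\quad j=0,\ldots,J-1.
\end{equation}
The following assumptions of \cite{BGS16} are in force throughout.
\begin{itemize}
\item[(A1)] $\xi\in\lp(\R)$ is $\F_J$-measurable, and each $\beta_j\in\lp(\R^D)$ is $\F_j$-measurable.
\item[(A2)] Each $F_j:\Omega\times\R^D\to\R$ is measurable, $\F_j$-measurable for fixed $z$, and convex in $z$. Moreover, $|F_j(z)|\le\alpha_j(1+|z|^q)$ for a constant $q\ge0$ and an $\F_j$-measurable $\alpha_j\in\lp(\R)$.
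\item[(A3)] $F_j(\beta_{j+1}U)\le F_j(\beta_{j+1}U')$ for all $j<J$ and all $U\le U'$ in $\lp(\R)$.
\end{itemize}
By (A2), $F_j$ is continuous in $z$ and maps $\lp(\R^D)$ into $\lp(\R)$, preserving $\F_j$-measurability. Jensen's inequality
\begin{equation}\label{jensen}
 F_j(E_j[Z])\le E_j[F_j(Z)],\qquad Z\in\lp(\R^D),
\end{equation}
holds although $F_j$ is random. Indeed, if $Z$ takes finitely many values $z_k$, it is the definition of convexity with weights $P(Z=z_k|\F_j)$. The general case follows by dominated convergence along simple $Z_n\to Z$ with $|Z_n|\le|Z|$.

We next recall the pathwise recursions of \cite{BSZ,BGS16}. Let $\mathcal{M}_D$ be the set of martingales $M$ with $M_j\in\lp(\R^D)$ for all $j$, and put $\Delta M_{j+1}=M_{j+1}-M_j$. Let $F_j^\#(u)=\sup_z(u^\top z-F_j(z))$. The set $\mathcal{A}_0$ of admissible controls consists of the adapted processes $(r_j)_{j<J}$ with $r_j\in\lp(\R^D)$ and $F_j^\#(r_j)\in\lp(\R)$. For such $r$, the definition of $F_j^\#$ gives
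\[
 F_j^r(z):=r_j^\top z-F_j^\#(r_j)\le F_j(z),\qquad z\in\R^D.
\]
This affine function has $\F_j$-measurable coefficients, since the supremum can be restricted to rational $z$. For $M\in\mathcal{M}_D$ and either $G=F^r$ or $G=F$, consider
\begin{equation}\label{pathwise}
 \theta_J=\xi,\qquad \theta_j=G_j(\beta_{j+1}\theta_{j+1}-\Delta M_{j+1}),\quad j=0,\ldots,J-1.
\end{equation}
The solution is called $\theta^{low}(r,M)$ if $G=F^r$, and $\theta^{up}(M)$ if $G=F$. In both cases $G_j$ is convex and $G_j\le F_j$.

Let $\V$ be the set of all processes $(V_0,\ldots,V_J)$ with entries in $\lp(\R)$, adapted or not. Define $T,S:\V\to\V$ by $(TV)_J=(SV)_J=\xi$ and, for $j<J$,
\[
 (TV)_j=F_j(E_j[\beta_{j+1}V_{j+1}]),\qquad
 (SV)_j=G_j(\beta_{j+1}V_{j+1}-\Delta M_{j+1}).
\]
The process $TV$ is always adapted. For both operators, the output at time $j<J$ depends only on the input at time $j+1$. Hence, for every $V\in\V$,
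\begin{equation}\label{finite}
 T^{J+1}V=Y,\qquad S^{J+1}V=\theta.
\end{equation}

\begin{defi}
An adapted $V\in\V$ is a \emph{subsolution} to \eqref{dp} if $V\le TV$, and a \emph{supersolution} if $V\ge TV$.
\end{defi}

The following comparison principle is the only place where (A3) enters.

\begin{prop}\label{comparison}
The operators $S$ and $T$ preserve order. For every $V\in\V$,
\[
 V\le SV\ \Longrightarrow\ SV\le\theta,\qquad\qquad
 V\le TV\ \Longrightarrow\ TV\le Y,
\]
and both implications remain true with all inequalities reversed.
\end{prop}

\begin{proof}
Fix $j<J$ and write $\beta=\beta_{j+1}$. Let $Z\in\lp(\R^D)$ and $H\in\lp(\R)$ with $H\le0$. For every integer $n\ge2$, convexity yields
\begin{equation}\label{threepoint}
 G_j(Z+\beta H)\le\Bigl(1-\frac2n\Bigr)G_j(Z)+\frac1n\,G_j(2Z)+\frac1n\,G_j(n\beta H).
\end{equation}
By (A3), $G_j(n\beta H)\le F_j(n\beta H)\le F_j(0)$. Letting $n\to\infty$, we obtain
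\begin{equation}\label{shift}
 G_j(Z+\beta H)\le G_j(Z).
\end{equation}
Now let $V\le W$ in $\V$ and $H=V_{j+1}-W_{j+1}$. For $Z=\beta W_{j+1}-\Delta M_{j+1}$, inequality \eqref{shift} reads $(SV)_j\le(SW)_j$. For $Z=E_j[\beta W_{j+1}]$ and $G=F$, it combines with \eqref{jensen} to give
\[
 (TV)_j=F_j(E_j[Z+\beta H])\le E_j[F_j(Z+\beta H)]\le F_j(Z)=(TW)_j.
\]
So both operators preserve order. Consequently, $V\le SV$ implies $SV\le S^2V\le\cdots\le S^{J+1}V=\theta$ by \eqref{finite}. The other three implications follow in the same way.
\end{proof}

Two identities link $S$ to $T$. Write $\hat V_j=E_j[V_j]$ for $V\in\V$. For any $M\in\mathcal{M}_D$, the tower property gives
\begin{equation}\label{anyM}
 E_j[\beta_{j+1}V_{j+1}-\Delta M_{j+1}]=E_j[\beta_{j+1}\hat V_{j+1}].
\end{equation}
For adapted $\bar Y\in\V$, the \emph{Doob martingale} $\bar M\in\mathcal{M}_D$ of $\beta\bar Y$ is defined by $\bar M_0=0$ and
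\begin{equation}\label{doobM}
 \beta_{j+1}\bar Y_{j+1}-\Delta\bar M_{j+1}=E_j[\beta_{j+1}\bar Y_{j+1}].
\end{equation}

\section{Improvement of subsolutions}\label{sec:sub}

To improve a subsolution, one chooses the control so that $S$ and $T$ agree at that subsolution. The next statement contains Theorem 3.1 of \cite{BGS16}, whose last assertion assumes $\bar Y_i=Y_i$ for all $i>j$.

\begin{thm}\label{thm:sub}
Assume (A1)--(A3). Let $\bar Y$ be a subsolution and $\bar M$ the Doob martingale of $\beta\bar Y$. Suppose that $\bar r\in\mathcal{A}_0$ satisfies
\begin{equation}\label{greedy}
 \bar r_i^\top E_i[\beta_{i+1}\bar Y_{i+1}]-F_i^\#(\bar r_i)=F_i(E_i[\beta_{i+1}\bar Y_{i+1}]),\qquad i=0,\ldots,J-1.
\end{equation}
Then, for every $M\in\mathcal{M}_D$, the process $(E_i[\theta_i^{low}(\bar r,M)])_{i=0,\ldots,J}$ is a subsolution, and
\begin{equation}\label{chainlow}
 Y_i\ge E_i[\theta_i^{low}(\bar r,M)]\ge F_i(E_i[\beta_{i+1}\bar Y_{i+1}])\ge\bar Y_i,\qquad i=0,\ldots,J-1.
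\end{equation}
At every time $j<J$ for which $\bar Y_{j+1}=Y_{j+1}$, we have
\[
 E_j[\theta_j^{low}(\bar r,M)]=\theta_j^{low}(\bar r,\bar M)=Y_j.
\]
\end{thm}

\begin{proof}
Take $G=F^{\bar r}$ and $\theta=\theta^{low}(\bar r,M)$. As $G_i$ is affine with $\F_i$-measurable coefficients, \eqref{pathwise} and \eqref{anyM} give
\[
 \hat\theta_J=\xi,\qquad
 \hat\theta_i=G_i(E_i[\beta_{i+1}\hat\theta_{i+1}])\le(T\hat\theta)_i,\quad i<J.
\]
Thus $\hat\theta$ is a subsolution. The equalities determine $\hat\theta$ without reference to $M$, so we may take $M=\bar M$. Then $S\bar Y=T\bar Y\ge\bar Y$ by \eqref{doobM} and \eqref{greedy}. Proposition \ref{comparison}, applied to $T$ at $\hat\theta$ and to $S$ at $\bar Y$, yields
\[
 Y\ge\hat\theta\qquad\text{and}\qquad\theta\ge T\bar Y\ge\bar Y.
\]
Conditioning the second relation on $\F_i$ at time $i$ proves \eqref{chainlow}. If $\bar Y_{j+1}=Y_{j+1}$, the two relations give $\theta_j\ge(T\bar Y)_j=Y_j\ge E_j[\theta_j]$. Both ends have the same expectation, so equality holds throughout.
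\end{proof}

\begin{rem}\label{rem:control}
The control $\bar r$ is part of the hypothesis, so the proof does not need its existence. It is known that such a control always exists; see Lemma A.1 in \cite{BGS18} and, for measurable subgradients in general, \cite{CKV}. For completeness, we construct one by the usual Hahn--Banach extension step.

Fix $i<J$, put $z=E_i[\beta_{i+1}\bar Y_{i+1}]$, and let $U_d$ be the span of the unit vectors $e_1,\ldots,e_d$, with $U_0=\{0\}$. Starting from $h_1(x)=F_i(z+x)-F_i(z)$, define for $d=1,\ldots,D$
\[
 u_d=\inf\{h_d(x)/x_d:\ x\in U_d,\ x_d>0\},\qquad h_{d+1}(x)=h_d(x)-u_dx_d.
\]
Suppose $h_d\ge0$ on $U_{d-1}$, as is the case for $d=1$. If $x,x'\in U_d$ and $x_d>0>x_d'$, the segment from $x$ to $x'$ meets $U_{d-1}$, and convexity gives $h_d(x')/x_d'\le h_d(x)/x_d$. Hence $-h_1(-e_d)\le u_d\le h_1(e_d)$, and $h_{d+1}\ge0$ on $U_d$. In particular $u_d\in\lp(\R)$, and $u_d$ is $\F_i$-measurable because the infimum can be taken over rational $x$. Finally, $h_{D+1}\ge0$ on $\R^D$ means that $F_i^\#(u)=u^\top z-F_i(z)$. So $\bar r_i=u$ is admissible and solves \eqref{greedy}.
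\end{rem}

\subsubsection*{Iterative improvement of subsolutions}

Let $Y^{(0)}$ be a subsolution. For $k\ge1$, let $r^{(k)}\in\mathcal{A}_0$ solve \eqref{greedy} for $\bar Y=Y^{(k-1)}$, choose any $M^{(k)}\in\mathcal{M}_D$, and set
\[
 \theta^{(k)}=\theta^{low}(r^{(k)},M^{(k)}),\qquad Y_i^{(k)}=E_i[\theta_i^{(k)}].
\]
By Theorem \ref{thm:sub}, each $Y^{(k)}$ is a subsolution and $Y^{(k-1)}\le TY^{(k-1)}\le Y^{(k)}\le Y$. Since $T$ preserves order,
\[
 T^kY^{(0)}\le Y^{(k)}\le Y.
\]
The process on the left agrees with $Y$ at all times $i>J-k$, and at all times $i\ge J-k$ if $Y_J^{(0)}=\xi$. At these times, therefore, $Y_i^{(k)}=Y_i$. If $M^{(k)}$ is the Doob martingale of $\beta Y^{(k-1)}$, the last assertion of the theorem also gives $\theta_i^{(k)}=Y_i$ there. In particular, the iteration reaches $Y$ within $J+1$ steps, and within $J$ steps if $Y_J^{(0)}=\xi$.

\begin{rem}
The discussion following Theorem 3.1 in \cite{BGS16} states the bound of $J$ steps without a condition on $Y_J^{(0)}$. The extra step can be necessary, however. Let $J=D=1$, $\beta\equiv1$, $F_0(z)=\max\{z,0\}$ and $\xi=1$. For the subsolution $Y^{(0)}=(0,-1)$, condition \eqref{greedy} forces $r_0^{(1)}=0$, so that $Y_0^{(1)}=0<1=Y_0$. The theorem itself is not affected.
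\end{rem}

\section{Improvement of supersolutions}\label{sec:super}

For supersolutions no control is needed, as the Doob martingale alone makes $S$ and $T$ agree at the input. The next statement contains Theorem 4.1 of \cite{BGS16}.

\begin{thm}\label{thm:super}
Assume (A1)--(A3). Let $\bar Y$ be a supersolution and $\bar M$ the Doob martingale of $\beta\bar Y$. Then the process $(E_i[\theta_i^{up}(\bar M)])_{i=0,\ldots,J}$ is a supersolution, and
\begin{equation}\label{chainup}
 Y_i\le E_i[\theta_i^{up}(\bar M)]\le F_i(E_i[\beta_{i+1}\bar Y_{i+1}])\le\bar Y_i,\qquad i=0,\ldots,J,
\end{equation}
where the third term is read as $\xi$ for $i=J$. At every time $j<J$ for which $\bar Y_{j+1}=Y_{j+1}$, we have $\theta_j^{up}(\bar M)=Y_j$.
\end{thm}

\begin{proof}
Take $G=F$, $M=\bar M$ and $\theta=\theta^{up}(\bar M)$. Conditioning \eqref{pathwise} and using \eqref{jensen} and \eqref{anyM}, we find $\hat\theta\ge T\hat\theta$, so $\hat\theta$ is a supersolution. By \eqref{doobM}, $S\bar Y=T\bar Y\le\bar Y$. Proposition \ref{comparison} yields
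\[
 Y\le\hat\theta\qquad\text{and}\qquad\theta\le T\bar Y\le\bar Y,
\]
and conditioning proves \eqref{chainup}. If $\bar Y_{j+1}=Y_{j+1}$, then $\theta_j\le(T\bar Y)_j=Y_j\le E_j[\theta_j]$. Again both ends have the same expectation, which forces equality.
\end{proof}

\subsubsection*{Iterative improvement of supersolutions}

Now let $Y^{(0)}$ be a supersolution. For $k\ge1$, let $M^{(k)}$ be the Doob martingale of $\beta Y^{(k-1)}$, and set $\theta^{(k)}=\theta^{up}(M^{(k)})$ and $Y_i^{(k)}=E_i[\theta_i^{(k)}]$. By Theorem \ref{thm:super}, the $Y^{(k)}$ form a nonincreasing sequence of supersolutions. Since $T$ preserves order,
\[
 Y\le Y^{(k)}\le T^kY^{(0)}.
\]
As in Section \ref{sec:sub}, it follows that $\theta_i^{(k)}=Y_i^{(k)}=Y_i$ for $i>J-k$, and for $i\ge J-k$ if $Y_J^{(0)}=\xi$. Thus the upper iteration also reaches $Y$ within $J+1$ steps, and within $J$ steps when started from the correct terminal value.

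\end{document}
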